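# Exact Multi-Distribution Prediction without Source Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Data often come from several sources, with no record of which source produced which observation. Yang and Jin (2026) constructed prediction sets that cover each of $K$ sources using calibration data labeled by source, and asked what is possible without those labels. We construct prediction sets that use no source labels and have coverage *exactly* $1-\alpha$ in finite samples, for arbitrary source distributions and every hidden sequence of labels. The construction replaces ranks by determinants of order $K+1$, and we prove that every exact procedure must have a similar alternating structure. A single such procedure attains, asymptotically, the smallest expected size available to any exact procedure, for every stationary ergodic process with $K$ hidden regimes. Under a standard irreducibility condition and full rank, a one-sided version matches the oracle that knows all source distributions. We also prove a size bound that holds for every individual data sequence, a lower bound that matches its rate up to a logarithm, and a second-order rate under a margin condition. The results cover hidden Markov models, unknown change points and proxy labels with unknown error rates. They also identify the degenerate processes at which no exact method is informative.

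## 1 Introduction

Conformal prediction turns any fitted model into a prediction set whose coverage is exact under exchangeability (Vovk et al., 2005). When the data come from different subpopulations or regimes, one wants this guarantee for each of them. Yang and Jin (2026) obtain coverage at least $1-\alpha$ for each of $K$ sources by calibrating within every source and taking the largest p-value. Their method needs no source label at test time, but it needs one for every calibration point. They leave open the cases of inferred sources and of pooled data without labels.

We study the problem with all labels hidden. We observe $Z_i=(X_i,Y_i)$ for $i\le N$, together with a test feature $X_{N+1}$. There are unknown distributions $P^{(1)},\dots,P^{(K)}$ and unknown labels $G_1,\dots,G_{N+1}\in[K]$. Given the labels, the $Z_i$ are independent and $Z_i\sim P^{(G_i)}$. We seek a small set $\hat C$ such that

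$$
\mathbb P\big(Y_{N+1}\in\hat C(X_{N+1})\mid G_1,\dots,G_{N+1}\big)=1-\alpha \tag{1}
$$

for all sources and all label sequences. Three settings lead to this requirement.

**Unrecorded groups.** A protected attribute may never be collected. One may only have a proxy that is independent of $Z_i$ given the group and whose error rates are unknown. Then (1) gives equalized coverage for the true groups.

**Subpopulation shift with unknown composition.** Hospitals may serve the same patient types in different, unknown proportions. Then (1) covers each type, and hence any future mixture, including mixtures outside the convex hull of the observed hospitals.

**Hidden regimes.** In a time series, $G_i$ may follow a Markov chain, switch at unknown change points, or be fixed by an adversary. Then (1) holds even if the regime changes at the test point.

Ranks do not lead to (1). If we maximize the conformal p-value over all labelings, the test point can be placed in a class of its own, and the maximum is one. At the other extreme, returning everything with probability $1-\alpha$ and nothing otherwise satisfies (1) but is useless. The difficulty is to have both exactness and small size.

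### 1.1 Preview of Results

Among any $K+1$ observations, two share a source. We do not know which two. However, a statistic that changes sign whenever *any* two of them are swapped has mean zero in every case. Determinants of order $K+1$ are such statistics, and we build the prediction set from them.

Our contributions are the following.

- **Validity and universality.** Sums of alternating functions give exact coverage under hidden labels, and every exact procedure has this form (Theorem 2). Conformal prediction is the case $K=1$.
- **Optimal size.** We determine the smallest attainable size and compare it with the oracle that knows the sources (Theorem 3). One procedure is asymptotically optimal for every stationary ergodic $K$-regime process, with no smoothness or mixing-rate assumptions (Theorem 4).
- **An algorithm.** A calibration step, linear in the sample size, turns an approximately calibrated rule into an exact one (Theorem 5).
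- **Rates.** We prove a size bound for every data sequence (Theorem 6) and a nearly matching lower bound (Proposition 8). Under a margin condition, exact calibration costs $O(\log^2 n/n)$ (Theorem 9). Max-p aggregation costs order $n^{-1/2}$ when two sources are active, even with labels and the oracle score.

**Related work.** Group-conditional and multi-source conformal methods use group labels in calibration (Romano et al., 2020; Gibbs et al., 2025; Yang and Jin, 2026; Hore et al., 2026). The method of Nettasinghe et al. (2023) for hidden Markov models observes the states of the calibration sequence. Zhang et al. (2024) construct exact p-values and e-values for finitely many *known* distributions, and show that their linear span is the decisive object. Here the distributions are unknown and no observation can be attributed to one of them. Appendix A gives further connections and the origins of our tools.

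## 2 Alternating Prediction Sets

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a standard Borel space and fix $\alpha\in(0,1)$. We write $Qf=\int f\,dQ$, and $\|\cdot\|$ is the Euclidean or operator norm. All functions are measurable. A possibly randomized procedure is summarized by $\phi(Z_1,\dots,Z_N,z)\in[0,1]$, the probability that $y\notin\hat C(x)$ for $z=(x,y)$. External side information, such as a site or a proxy, is conditioned on and treated as fixed.

Our guarantees hold for two classes of laws, each of which contains the model of Section 1.

**Definition 1.** A law on $\mathcal Z^{N+1}$ is *$K$-exchangeable* if it is a mixture, over $G\in[K]^{N+1}$, of laws that are invariant under swapping coordinates $i$ and $j$ whenever $G_i=G_j$.

A law has *rank at most $K$* if it lies in $U^{\otimes(N+1)}$ for a linear space $U$ of finite signed measures with $\dim U\le K$. Here $U^{\otimes(N+1)}$ is the span of the product measures with factors in $U$.

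A procedure is *$K$-exact* if its coverage equals $1-\alpha$ under every law of either kind. It is *$K$-valid* if its coverage is at least $1-\alpha$ under every such law.

A function is *alternating* in a set of arguments if swapping any two of them changes its sign.

**Theorem 2 (Alternation principle).** For a bounded $\psi:\mathcal Z^{N+1}\to\mathbb R$, the following are equivalent.

(a) $\psi$ is a finite sum of bounded functions, each alternating in some $K+1$ of its arguments.

(b) $\psi$ has mean zero under every $K$-exchangeable law and every law of rank at most $K$.

(c) $\psi$ has mean zero whenever the $Z_i$ are independent and have at most $K$ distinct laws.

In particular, a procedure satisfies (1) if and only if it is $K$-exact, and if and only if $\phi-\alpha$ has the form (a).

The proof is in Appendix B.1. For $K=1$, the centered conformal mid-p-value is proportional to $\sum_i\operatorname{sign}(S_i-S_{N+1})$, where the $S_i$ are scores. It is thus a sum of functions alternating in two arguments. For general $K$, the basic example is

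$$
\det\big(\Phi(Z_{N+1}),\Phi(Z_{i_1}),\dots,\Phi(Z_{i_K})\big),\qquad \Phi:\mathcal Z\to\mathbb R^{K+1},
$$

multiplied by any bounded function of the remaining observations.

Theorem 2 does not show that a useful exact procedure exists. The alternating sum must stay in $[-\alpha,1-\alpha]$ on every dataset, while nearly reaching the two endpoints on typical datasets. The next two sections show that this is possible.

## 3 Optimality without Source Labels

### 3.1 Size Optimization over a Linear Span

Following Yang and Jin (2026), we measure size by a known finite measure $\rho$ on $\mathcal Z$, normalized to have mass one:

$$
|C|=\rho\{(x,y):y\in C(x)\}.
$$

A function $e\ge0$ defines the randomized set $C(x)=\{y:e(x,y)<\xi\}$, where $\xi\sim\mathrm{Unif}(0,1)$. This set excludes $z$ with probability $\min\{1,e(z)\}$, and its expected size is

$$
S(e)=\int(1-e)_+\,d\rho .
$$

For a finite-dimensional space $U$ spanned by probability laws, and for $B\ge1$, define

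$$
V_B(U)=\inf\{S(e):\ 0\le e\le B,\ \ Q(e-\alpha)=0\text{ for all }Q\in U\},\qquad V_\infty(U)=\inf_BV_B(U).
$$

When $U$ is the span of the sources, $V_1(U)$ is the best size for an oracle that knows the sources and covers each with probability exactly $1-\alpha$.

**Theorem 3 (Size limits).** Let $U$ be as above, and suppose that the law of $(Z_1,\dots,Z_N)$ lies in $U^{\otimes N}$.

(i) $V_\infty(U)$ is the infimum of the expected size of a randomized set that covers every probability law in $U$ with probability at least $1-\alpha$.

(ii) If $\dim U\le K$, every $K$-exact procedure has $\mathbb E|\hat C|\ge V_1(U)$, and every $K$-valid procedure has $\mathbb E|\hat C|\ge V_\infty(U)$.

(iii) If $\dim U<K$, every $K$-exact procedure has $\mathbb E|\hat C|=1-\alpha$, and every $K$-valid procedure has $\mathbb E|\hat C|\ge1-\alpha$.

Part (iii) shows that an i.i.d. pooled sample, with nothing else, is useless for $K\ge2$. Such a sample could come from one source while the test point comes from another.

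Let $U=\operatorname{span}(P^{(1)},\dots,P^{(K)})$. Let $V_{\rm lab}$ be the value of the marginal program of Yang and Jin (2026, Appendix A.2), which is the least size with coverage at least $1-\alpha$ under each known source. Their algorithm targets a conditional oracle whose size is at least $V_{\rm lab}$. We always have $V_{\rm lab}\le V_\infty(U)\le V_1(U)$, and equality holds in two important cases.

- If an optimal set for their program meets all $K$ constraints with equality, then $V_1(U)=V_{\rm lab}$.
- Suppose the sources are *jointly irreducible*, meaning that $\sum_kc_kP^{(k)}\ge0$ forces every $c_k\ge0$ (Katz-Samuels et al., 2019). Then the probability laws in $U$ are the mixtures of the sources, so $V_\infty(U)=V_{\rm lab}$ by (i).

Gaussian linear regressions with distinct slopes and a common nondegenerate Gaussian design are jointly irreducible. Indeed, far along the $k$-th regression surface in a generic direction, the $k$-th density dominates all the others.

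### 3.2 Universal Asymptotic Optimality

For a stationary process $(Z_t)_{t\in\mathbb Z}$, define the linear space

$$
U=\big\{A\mapsto\mathbb E[w\,\mathbf 1\{Z_0\in A\}]\ :\ w\text{ is a bounded function of finitely many }Z_t,\ t\ne0\big\}. \tag{2}
$$

If the process has $K$ hidden regimes, then $U$ lies in the span of the sources, so $\dim U\le K$.

**Theorem 4 (Universal optimality).** Fix $K$, $\alpha$ and $\rho$. There are $K$-exact procedures $\hat C_N$ and $K$-valid procedures $\hat C_N^+$, using no labels or side information, with the following properties.

(i) For every stationary ergodic process with $\dim U=K$,

$$
\mathbb E|\hat C_N|\to V_1(U),\qquad \mathbb E|\hat C_N^+|\to V_\infty(U).
$$

(ii) For every stationary ergodic process with $\dim U\le K$,

$$
\mathbb E|\hat C_N|-\inf_{\hat C\ K\text{-exact}}\mathbb E|\hat C|\to0 .
$$

The infimum includes procedures tailored to the process.

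The proof is in Appendix B.5. A hidden Markov model has $\dim U=K$ if its transition matrix is irreducible and invertible and its emission laws are linearly independent. To see this, take $w=f(Z_{-1})$ in (2). For $K=2$, every two-regime stationary process that is not i.i.d. has $\dim U=2$.

Thus serial dependence supplies the information that labels would have given. When $\dim U=K$ and the sources are jointly irreducible, $\hat C_N^+$ is asymptotically as small as the uniformly valid set of an oracle that knows every source.

## 4 Algorithms

### 4.1 Determinant Calibration

Choose $n\ge2$ of the $N$ calibration indices, independently of the data, and call them *units*. Each unit $i$ has a *context* $W_i$, which may depend on the side information and on the calibration observations that are not units. For example, all observations may be units and $W_i$ may be a proxy label. In a time series, the units may be the even times, with $W_i=Z_{i-1}$.

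Split the units at random into a training half of size $\lfloor n/2\rfloor$ and a calibration half. Fix $B\ge1$, put $\alpha_0=\min\{\alpha,1-\alpha\}$, and set

$$
\varepsilon=\frac1{15K},\quad L=\lceil2\log n\rceil,\quad m=\Big\lfloor\frac n{2KL}\Big\rfloor,\quad \Lambda=3\log\frac{Bn}{\alpha_0},\quad s_n=\frac{8B}{\varepsilon}\sqrt{\frac{K\Lambda}m}.
$$

We take $s_n=\infty$ if $m=0$. For fixed $K,B,\alpha$, the order of $s_n$ is $\log n/\sqrt n$.

The training half supplies a *pilot* $(e,g,w,s)$. It consists of a rule $e:\mathcal Z\to[0,B]$, correction directions $g:\mathcal Z\to\mathbb R^K$, an *instrument* $w$ mapping contexts to the unit ball of $\mathbb R^K$, and a scale $s$. The pilot is *admissible* if

$$
s_n\le s\le1\qquad\text{and}\qquad\|g(z)\|\le\min\{e(z),B-e(z)\}\ \text{ for all }z .
$$

Put $\Phi=(e-\alpha,\,g)/s$, with coordinates numbered $0,\dots,K$. For an admissible pilot, $\|\Phi\|\le R:=2B/s$. Let $u_0,\dots,u_K$ be the standard basis of $\mathbb R^{K+1}$, and define the weights

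$$
\omega_j(x)=\exp\Big\{-\frac{m\varepsilon}{2R^2}\big(\|x-u_j\|-\varepsilon\big)_+\Big\},\qquad j\in[K].
$$

**Algorithm 1 (Determinant calibration).** If no admissible pilot is supplied, set $\hat e\equiv\alpha$ and go to step 5.

1. From the calibration half, draw disjoint random groups $I_{lj}$ of $m$ units, for $l\in[L]$ and $j\in[K]$.
2. For $i\in I_{lj}$, put $x_i=w_j(W_i)\Phi(Z_i)$, and let $\bar x_{lj}$ be the mean of these vectors. Compute
$$
v_{lj}=\frac1m\sum_{i\in I_{lj}}\omega_j\Big(\bar x_{lj}-\frac{x_i}m\Big)\,x_i .
$$
3. Define $d_l\in\mathbb R$ and $b_l\in\mathbb R^K$ by
$$
\tfrac45\det(x,v_{l1},\dots,v_{lK})=(d_l,b_l)\cdot x\qquad\text{for all }x\in\mathbb R^{K+1}.
$$
4. Starting from $A_0\equiv\alpha$, set
$$
A_l=(1-d_l)A_{l-1}+d_l\,e+b_l\cdot g,\qquad \hat e=\frac\alpha n+\Big(1-\frac1n\Big)A_L .
$$
5. Draw $\xi\sim\mathrm{Unif}(0,1)$ and return $\hat C(x)=\{y:\hat e(x,y)<\xi\}$.

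The weight on $x_i$ does not involve $Z_i$, which preserves alternation. The weights also suppress any group that disagrees with the pilot, which keeps $\hat e$ in range on every dataset. The $L$ rounds remove the trivial starting rule $A_0$ at a geometric rate.

**Theorem 5 (Exact calibration).** Algorithm 1 has the following properties.

(i) On every dataset, $0\le\hat e\le B$.

(ii) For each outcome of the random splits, $\hat e(Z_{N+1})-\alpha$ has the form in Theorem 2(a). Hence $\hat C$ is $K$-valid, and it is $K$-exact if $B=1$.

(iii) Fix the data and the two halves. Suppose that the pilot is admissible and that, for every $j$, the average of $w_j(W_i)\Phi(Z_i)$ over the calibration half is within $\varepsilon/2$ of $u_j$. Then, with probability at least $1-1/n$ over step 1,

$$
|\hat e(z)-e(z)|\le\tfrac13\|g(z)\|+2B/n\qquad\text{for all }z .
$$

The quality of the pilot therefore affects only the size of the set.

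### 4.2 Learning the Pilot

Let $\mathcal D$ be a finite dictionary of triples $(e^\circ,g^\circ,w)$. Here $0\le e^\circ\le B$, and $g^\circ$ and $w$ take values in the unit ball of $\mathbb R^K$. With $\hat{\mathbb E}$ denoting the average over all units, put

$$
M=\hat{\mathbb E}\big[w(W)g^\circ(Z)^\top\big],\qquad \sigma=\sigma_{\min}(M),\qquad r=\big\|\hat{\mathbb E}[w(W)(e^\circ(Z)-\alpha)]\big\| .
$$

The smallest singular value $\sigma$ measures the strength of the instrument, and $r$ measures the miscalibration of $e^\circ$. Let $M',\sigma',r'$ be the same quantities on the training half, and define

$$
\kappa=s_n+KB\sqrt{\frac{6\log(8K^2|\mathcal D|n)}n},\qquad s=60K(r'+2\kappa),\qquad \gamma=\frac s{\alpha_0\sigma'} .
$$

Select a triple that minimizes $S(e^\circ)+2\gamma$. If its $\gamma$ exceeds one, supply no pilot. Otherwise use its $w$ and $s$, together with

$$
e=(1-\gamma)e^\circ+\gamma\alpha,\qquad g=s\,(M')^{-\top}g^\circ . \tag{3}
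$$

**Theorem 6 (Size bound for every sequence).** For every dataset, with the expectation taken only over the algorithm's randomness,

$$
\mathbb E|\hat C|\le\min_{\mathcal D}\Big\{S(e^\circ)+\frac{240K(r+3\kappa)}{\alpha_0\,\sigma}\Big\}+\frac{4B}n .
$$

**Corollary 7 (Arbitrary hidden labels).** In the model of Section 1, condition on all labels and contexts. Suppose that a triple in $\mathcal D$ has $P^{(k)}e^\circ=\alpha$ for all $k$. Let $\bar\sigma$ be the smallest singular value of $n^{-1}\sum_iw(W_i)(P^{(G_i)}g^\circ)^\top$. Then

$$
\mathbb E|\hat C|\le S(e^\circ)+\frac{2000K\kappa}{\alpha_0\,\bar\sigma}.
$$

No stationarity is needed. For example, let the sources be linearly independent, and take $W_i=Z_{i-1}$ at the even times. Choose $w=g^\circ$ with $P^{(k)}g^\circ_j=c\,\mathbf 1\{j=k\}$. The matrix in Corollary 7 then concentrates around $c^2$ times the frequency table of the pairs $(G_{i-1},G_i)$. This table is nearly diagonal and well conditioned if there are $o(N)$ change points and every regime occupies a positive fraction of the time.

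For fixed $K,B,\alpha$ and $\mathcal D$, the excess size is $O(\log n/(\bar\sigma\sqrt n))$. The next result shows that only the logarithm could be removed.

**Proposition 8 (Lower bound).** Let $K=2$, $\alpha\le1/8$ and $0<\sigma\le1/2$. Let the $n$ calibration observations be i.i.d., with uniform labels and a binary proxy that is correct with probability $1/2+\sigma$ for each label. There are a measure $\rho$ on four points and two pairs of jointly irreducible sources such that every $2$-valid procedure satisfies, for one of the pairs,

$$
\mathbb E|\hat C|-V_1(U)\ge\frac{\alpha^2}4\min\Big\{1,\frac1{\sigma\sqrt n}\Big\}.
$$

In this example Corollary 7 applies with a dictionary of two triples, and the population instrument strength is of order $\sigma$.

### 4.3 A Second-Order Rate

A method that protects coverage with a confidence margin pays for that margin in size. With exact coverage, the first-order term in the excess size cancels.

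Take $B=1$ in the model of Section 1, let $U$ be the span of the sources, and fix an instrument $w$. We assume the following, for constants $c,t_0>0$.

**(A1)** There is a law for $(W,Z)$ such that, for each fixed $|f|\le1$,

$$
\mathbb P\big(|\hat{\mathbb E}f-\mathbb Ef|>c^{-1}\sqrt{\log n/n}\big)\le1/n .
$$

The measures $\mathbb E[w_j(W)\mathbf 1\{Z\in\cdot\}]$ form a basis of $U$ and have bounded $\rho$-densities $q=(q_1,\dots,q_K)$.

**(A2)** For some $\lambda^*\in\mathbb R^K$, the rule $e^*=\mathbf 1\{\lambda^*\cdot q<1\}$ satisfies $\int(e^*-\alpha)q\,d\rho=0$. Whenever $\|\lambda-\lambda^*\|\le t_0$ and $0<t\le t_0$,

$$
\rho(|\lambda\cdot q-1|\le t)\le t/c,\qquad\int_{|\lambda\cdot q-1|\le t}qq^\top d\rho\succeq ct\,I .
$$

**(A3)** A fixed estimate $\hat q$, obtained for instance from independent data, satisfies $\sup_z\|\hat q(z)-q(z)\|\le\eta$.

The concentration in (A1) holds for i.i.d. units. It also holds for consecutive pairs in a stationary, irreducible and aperiodic hidden Markov model (Paulin, 2015). Assumption (A2) holds for smooth densities on a compact interval with uniform $\rho$, provided that $\lambda^*\cdot q$ meets the level one only at interior transversal crossings and that the vectors $q$ at these crossings span $\mathbb R^K$. The functions $q$ are weighted densities of observed variables, so estimating them needs no labels.

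**Theorem 9 (Fast rate).** Under (A1)–(A3), if $\eta+\log n/\sqrt n$ is small enough, Algorithm 1 with the pilot of Appendix B.7 satisfies

$$
0\le\mathbb E|\hat C|-V_1(U)\le C\Big(\eta^2+\frac{\log^2n}n\Big).
$$

The constant $C$, the smallness threshold and the pilot's tuning constants depend only on $K,\alpha,c,t_0,\|\lambda^*\|$ and $\sup\|q\|$. The procedure is $K$-exact whether or not the assumptions hold.

**Remark 10.** Suppose that the program defining $V_{\rm lab}$ has two positive multipliers, and that its optimal score has a continuous distribution under each source. Max-p aggregation with that score and $n$ labeled points per source has excess size at least of order $n^{-1/2}$ (Appendix B.7). If all multipliers are positive, then $V_1(U)=V_{\rm lab}$. In that case the unlabeled procedure of Theorem 9 has the smaller expected size for large $n$ whenever $\eta=o(n^{-1/4})$.

## 5 Conclusion

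Exact distribution-free coverage extends from exchangeable data to data made of $K$ hidden exchangeable classes. Alternation is necessary and sufficient for it, and the optimal size can be attained without observing any source label.

**Limitations.** The number $K$ must be supplied. If it is too small, the guarantee need not hold. If it exceeds the rank of the data, Theorem 3(iii) shows that every valid method is uninformative. A label guessed from $X_i$ itself is generally not a legitimate context. The sets are randomized and need not be intervals. Our constants are large and we report no experiments, so a version tuned for moderate samples remains to be developed.

## Appendix A. Deferred Discussion of Related Work

**Beyond exchangeability.** Barber et al. (2023) bound the loss of coverage by a distance from exchangeability. Dobriban and Yu (2025) obtain validity under a known symmetry group. Here the group is unknown, since it depends on the hidden labels. Theorem 2 is a $K$-source counterpart, for exact procedures, of the universality of conformal prediction (Vovk et al., 2005; Tibshirani et al., 2026). Its necessity part combines the completeness argument of Halmos (1946) with the classical theory of Young symmetrizers.

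**Unobserved groups.** Berthier et al. (2026) and Zhong et al. (2026) calibrate on groups learned from the data, whereas (1) concerns the true hidden sources. At the population level, it is known that parity with respect to a noisy attribute transfers to the true attribute (Lamy et al., 2019; Mozannar et al., 2020). Variation in mixture weights is a standard source of identification (Henry et al., 2014; Katz-Samuels et al., 2019). Neighboring observations serve as instruments in spectral methods for hidden Markov models (Hsu et al., 2012). Theorem 3(iii) resembles impossibility results for weak instruments (Dufour, 1997).

**Tools.** Kong (2020) uses unbiased estimates of determinants in peer prediction. Keeping an unbiased estimate inside $[0,1]$ is the Bernoulli factory problem (Keane and O'Brien, 1994), which motivated the weights in Algorithm 1. The margin argument in Theorem 9 follows the pattern of Audibert and Tsybakov (2007).

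## Appendix B. Technical Proofs

We use two standard facts throughout.

- **Hoeffding's inequality.** A mean of $m$ variables in $[-R,R]$ deviates from its expectation by more than $t$ with probability at most $2e^{-mt^2/(2R^2)}$. This holds for independent variables and for sampling without replacement (Hoeffding, 1963, Theorem 2 and Section 6).
- **Dual functions.** If $Q_1,\dots,Q_k$ are linearly independent signed measures, then $f\mapsto(Q_jf)_j$ maps the bounded functions onto $\mathbb R^k$. Hence there are bounded functions $\chi_j$ with $Q_i\chi_j=\mathbf 1\{i=j\}$.

### B.1 Proof of Theorem 2

**(a) implies (b).** Let $\psi$ be alternating in a set $I$ of $K+1$ arguments. For every $G\in[K]^{N+1}$, two indices in $I$ have the same label. Swapping them changes the sign of $\psi$. Thus $\psi$ integrates to zero against any finite signed measure that is invariant under swaps within the classes of $G$.

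This covers the $K$-exchangeable laws. It also covers $U^{\otimes(N+1)}$, which is spanned by the products $Q_{G_1}\otimes\dots\otimes Q_{G_{N+1}}$ of elements of a basis of $U$.

**(b) implies (c).** The laws in (c) are $K$-exchangeable.

**(c) implies (a).** Let $\mathcal A$ be the real group algebra of the symmetric group on $N+1$ letters, acting on functions by permuting arguments. For $G\in[K]^{N+1}$, let $\mathsf s_G$ be the sum of the permutations that preserve each class of $G$. For $|I|=K+1$, let $\mathsf a_I$ be the signed sum of the permutations of $I$.

Fix $G$ and points $z_1,\dots,z_{N+1}$. Apply (c) with $Z_i\sim P^{(G_i)}$, where

$$
P^{(k)}\propto\sum_{i:G_i=k}t_i\delta_{z_i},\qquad t_i>0 .
$$

After clearing the normalizing constants, we obtain a polynomial in $t$ that vanishes on the positive orthant. Its coefficient of $t_1\cdots t_{N+1}$ is $(\mathsf s_G\psi)(z_1,\dots,z_{N+1})$. Therefore $\mathsf s_G\psi=0$ for every $G$.

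Both families $\{\mathsf s_G\}$ and $\{\mathsf a_I\}$ are closed under conjugation. Hence

$$
\mathcal J=\sum_G\mathcal A\,\mathsf s_G+\sum_I\mathsf a_I\,\mathcal A
$$

is a two-sided ideal. If $\mathcal J\ne\mathcal A$, then $\mathcal A/\mathcal J$ has a simple module. This is an irreducible representation annihilated by every $\mathsf s_G$ and every $\mathsf a_I$.

Every irreducible representation has the form $\mathcal A\mathsf c$, where $\mathsf c$ is the product of the row symmetrizer and the column antisymmetrizer of a Young tableau, and $\mathsf c^2$ is a nonzero multiple of $\mathsf c$ (Fulton and Harris, 1991, Theorem 4.3 and Lemma 4.26; these representations are defined over $\mathbb Q$). So neither factor annihilates the representation. If the tableau has at most $K$ rows, its row symmetrizer is some $\mathsf s_G$. Otherwise its column antisymmetrizer is a multiple in $\mathcal A$ of $\mathsf a_I$, for a set $I$ in the first column. Both cases give a contradiction.

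Thus $1=\sum_Gx_G\mathsf s_G+\sum_I\mathsf a_Iy_I$ for some $x_G,y_I\in\mathcal A$. Applying this identity to $\psi$ gives $\psi=\sum_I\mathsf a_I(y_I\psi)$, which is (a). ∎

### B.2 Proof of Theorem 3

**(i)** If $e$ is feasible for some $V_B(U)$, then $\phi=\min\{1,e\}$ has $S(\phi)=S(e)$, and $P\phi\le\alpha$ for every probability law $P\in U$.

Conversely, suppose that $\phi:\mathcal Z\to[0,1]$ satisfies these inequalities. Let $(Q_j)$ be a basis of $U$ consisting of probability laws, and consider the convex cone

$$
\Gamma=\{(Q_jf)_j:\ f\ge0\text{ bounded}\}.
$$

Its dual cone is $\{a:\sum_ja_jQ_j\ge0\}$. The vector $x=(\alpha-Q_j\phi)_j$ has a nonnegative inner product with every such $a$, so $x$ lies in the closure of $\Gamma$. The all-ones vector $\mathbf 1$ lies in the interior of $\Gamma$, as we see by perturbing $f\equiv1$ with dual functions. Hence $(1-\gamma)x+\gamma\alpha\mathbf 1\in\Gamma$ for every $\gamma\in(0,1)$.

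Let $f\ge0$ represent this vector, and put $e=(1-\gamma)\phi+f$. Then $e$ is bounded and nonnegative, $Q_je=\alpha$ for all $j$, and $S(e)\le S(\phi)+\gamma$. Let $\gamma\to0$.

**(ii)** Put $\bar\phi(z)=\mathbb E\,\phi(Z_1,\dots,Z_N,z)$, so that $\mathbb E|\hat C|=S(\bar\phi)$. Append an independent test point from any probability law $P\in U$. The joint law has rank at most $K$. Thus $P\bar\phi=\alpha$ for an exact procedure, and $P\bar\phi\le\alpha$ for a valid one. Now use the definition of $V_1$, or part (i).

**(iii)** Append a test point with law $\delta_z$. The space $U+\mathbb R\delta_z$ has dimension at most $K$. So for every $z$, an exact procedure has $\bar\phi(z)=\alpha$ and a valid one has $\bar\phi(z)\le\alpha$. ∎

### B.3 Proof of Theorem 5

Without an admissible pilot, $\hat e\equiv\alpha$. Otherwise, $s\ge s_n$ is equivalent to

$$
m\varepsilon^2\ge16KR^2\Lambda. \tag{4}
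$$

In particular, $2\le R\le\sqrt n$ and $2KL\le n$. It follows that

$$
\Delta:=2R\,e^{-m\varepsilon^2/(2R^2)}\le2\sqrt n\Big(\frac{\alpha_0}{Bn}\Big)^{24}\le\frac{\alpha_0}{2BLn}. \tag{5}
$$

**Step 1: one group.** The function $\log\omega_j$ is Lipschitz with constant $m\varepsilon/(2R^2)$, and $\|x_i/m\|\le R/m$. Hence

$$
\Big|\frac{\omega_j(\bar x_{lj}-x_i/m)}{\omega_j(\bar x_{lj})}-1\Big|\le e^{\varepsilon/(2R)}-1\le\frac\varepsilon R .
$$

Therefore $v_{lj}=\omega_j(\bar x_{lj})(\bar x_{lj}+\delta)$ for some vector $\delta$ with $\|\delta\|\le\varepsilon$.

Call the group *regular* if $\|\bar x_{lj}-u_j\|\le2\varepsilon$. A regular group has

$$
v_{lj}=\omega_j(\bar x_{lj})(u_j+\delta_j),\qquad\|\delta_j\|\le3\varepsilon=\frac1{5K}.
$$

Any other group has $\|v_{lj}\|\le e^{-m\varepsilon^2/(2R^2)}(R+\varepsilon)\le\Delta$.

**Step 2: one round.** Suppose that all groups in round $l$ are regular. Multilinear expansion and Hadamard's inequality give

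$$
|\det(x,u_1+\delta_1,\dots,u_K+\delta_K)-u_0\cdot x|\le\Big(\big(1+\tfrac1{5K}\big)^K-1\Big)\|x\|\le\tfrac14\|x\| .
$$

With $\Omega=\prod_j\omega_j(\bar x_{lj})\in(0,1]$, this yields

$$
\tfrac35\Omega\le d_l\le\Omega,\qquad\|b_l\|\le\tfrac15\Omega\le\tfrac13d_l. \tag{6}
$$

If some group in round $l$ is not regular, Hadamard's inequality gives

$$
\|(d_l,b_l)\|\le\tfrac45\,\Delta\,\big(1+\tfrac1{5K}\big)^{K-1}\le\Delta .
$$

**Step 3: proof of (i).** Let $\tau_l=\sup_z\operatorname{dist}(A_l(z),[0,B])$, so that $\tau_0=0$.

If all groups in round $l$ are regular, then $A_l$ is a convex combination of $A_{l-1}$ and $e+(b_l/d_l)\cdot g$. The latter lies in $[0,B]$ by (6) and admissibility. Thus $\tau_l\le\tau_{l-1}$.

In any other round, as long as $\tau_{l-1}\le B/2$,

$$
|A_l-A_{l-1}|\le\Delta\big(|e-A_{l-1}|+\|g\|\big)\le2B\Delta .
$$

By induction and (5), $\tau_l\le2Bl\Delta\le\alpha_0/n\le B/2$ for all $l\le L$. Consequently,

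$$
\hat e\ge\frac\alpha n-\tau_L\ge0,\qquad \hat e\le B-\frac{B-\alpha}n+\tau_L\le B .
$$

**Step 4: proof of (ii).** Unrolling the recursion gives

$$
A_L(z)-\alpha=\frac{4s}5\sum_{l=1}^L\Big[\prod_{l'>l}(1-d_{l'})\Big]\det\big(\Phi(z),v_{l1},\dots,v_{lK}\big).
$$

By multilinearity, the determinant in round $l$ equals

$$
m^{-K}\sum_{i_1\in I_{l1},\dots,i_K\in I_{lK}}\Big[\prod_j\omega_j\Big(\bar x_{lj}-\frac{x_{i_j}}m\Big)w_j(W_{i_j})\Big]\det\big(\Phi(z),\Phi(Z_{i_1}),\dots,\Phi(Z_{i_K})\big).
$$

Fix $l$ and $(i_1,\dots,i_K)$, and set $z=Z_{N+1}$. The following quantities do not involve $Z_{N+1},Z_{i_1},\dots,Z_{i_K}$:

- the pilot and the event that it is admissible;
- the contexts;
- the numbers $d_{l'}$ for $l'\ne l$;
- the leave-one-out sums $\bar x_{lj}-x_{i_j}/m$.

Each term is therefore a bounded function alternating in these $K+1$ observations. Theorem 2 gives $\mathbb E\,\hat e(Z_{N+1})=\alpha$ under every law in Definition 1. By (i), the miscoverage is $\mathbb E\min\{1,\hat e(Z_{N+1})\}\le\alpha$, with equality if $B=1$.

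**Step 5: proof of (iii).** Each group is a simple random sample from the calibration half. Apply Hoeffding's inequality to every coordinate of every $\bar x_{lj}$, with $t=\varepsilon/(2\sqrt{K+1})$. By (4), except with probability

$$
2KL(K+1)e^{-\Lambda}\le1/n,
$$

we have $\|\bar x_{lj}-u_j\|\le\varepsilon$ for all $l$ and $j$.

On this event, (6) holds in every round with $\Omega=1$. Hence

$$
A_L=a\alpha+(1-a)(e+\beta\cdot g),\qquad 0\le a\le(2/5)^L\le1/n,\qquad\|\beta\|\le\tfrac13 .
$$

It follows that $|\hat e-e-\beta\cdot g|\le2B/n$. ∎

### B.4 Proofs of Theorem 6 and Corollary 7

Each half contains at least $n/3$ units. Apply Hoeffding's inequality to the entries of $M$ and of $\hat{\mathbb E}[w(e^\circ-\alpha)]$, for both halves and all triples. There are at most $4K^2|\mathcal D|$ such entries. With probability at least $1-1/n$, every half-sample matrix and vector is then within $\kappa$ in norm of its full-sample version. We work on this event.

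Suppose that the selected triple has $\gamma\le1$. Then $s_n\le s=\gamma\alpha_0\sigma'\le\sigma'\le1$, and

$$
\|g\|\le s/\sigma'=\gamma\alpha_0\le\min\{e,B-e\}.
$$

So the pilot (3) is admissible.

Let $M''$ be the calibration-half version of $M$, and consider the calibration-half average of $w_j\Phi$. Its coordinate $0$ has absolute value at most $(r'+2\kappa)/s=\varepsilon/4$. Its other coordinates form row $j$ of $M''(M')^{-1}$, and

$$
\|M''(M')^{-1}-I\|\le2\kappa/\sigma'\le2\kappa/s\le\varepsilon/4 .
$$

Thus Theorem 5(iii) applies. By convexity, $S(e)\le S(e^\circ)+\gamma$. Hence, with conditional probability at least $1-1/n$,

$$
S(\hat e)\le S(e^\circ)+2\gamma+2B/n. \tag{7}
$$

If $\gamma>1$, then (7) is trivial because $S\le1$. By the selection rule, (7) also holds with any other triple on its right side.

For a triple with $\sigma\ge2\kappa$, we have $\sigma'\ge\sigma/2$ and $r'\le r+\kappa$. Therefore $2\gamma\le240K(r+3\kappa)/(\alpha_0\sigma)$. For a triple with $\sigma<2\kappa$, the claimed bound exceeds one. The two exceptional events contribute at most $2/n$. This proves Theorem 6.

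For Corollary 7, the units are independent given the labels and contexts. By Hoeffding's inequality, $r\le\kappa$ and $\sigma\ge\bar\sigma-\kappa$ with probability at least $1-1/n$. If $\bar\sigma\ge2\kappa$, Theorem 6 bounds the excess size by

$$
\frac{1920K\kappa}{\alpha_0\bar\sigma}+\frac{5B}n .
$$

This implies the claim, since $\kappa\ge B/n$ and $\bar\sigma\le1$. If $\bar\sigma<2\kappa$, the claim is trivial. ∎

### B.5 Proof of Theorem 4

**Lower bounds.** The space $U$ in (2) is spanned by probability laws, obtained from nonnegative $w$. Let $(Q_j)$ be a basis of $U$, with dual functions $(\chi_j)$. For bounded $f$, every element of $U$ annihilates $f-\sum_j(Q_jf)\chi_j$. By (2) and stationarity, we may therefore replace the factors in $\mathbb E\prod_tf_t(Z_t)$ one at a time, which gives

$$
\mathbb E\prod_{t=1}^Nf_t(Z_t)=\sum_{j_1,\dots,j_N}\mathbb E\Big[\prod_t\chi_{j_t}(Z_t)\Big]\prod_tQ_{j_t}f_t .
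$$

So the law of $(Z_1,\dots,Z_N)$ lies in $U^{\otimes N}$, and Theorem 3 applies. If $\dim U<K$, all exact procedures have the same expected size. It remains to prove the upper bounds when $\dim U=K$.

**The procedures.** Fix a countable algebra that generates the Borel sets of $\mathcal Z$. Enumerate all triples $(e^\circ,g^\circ,w)$ of rational-valued simple functions over this algebra and its finite products, subject to the following conditions: $e^\circ\ge0$, $\|g^\circ\|\le1$, $\|w\|\le1$, and $w$ depends on a finite window $(Z_t)_{0<|t|\le h'}$.

Put $h=\lceil\log N\rceil$, and cut $[N]$ into $n=\lfloor N/h^2\rfloor$ consecutive cells of length $h^2$, discarding the remainder. In each cell, independently choose one unit uniformly among the positions whose window of radius $h$ lies inside the cell. Its context is this window with the center removed.

Take $B=1$ for $\hat C_N$ and $B=h$ for $\hat C_N^+$. Let $\mathcal D$ consist of those among the first $N$ triples that have $h'\le h$ and $e^\circ\le B$. Run the method of Section 4.2. For the finitely many $N$ at which this is undefined, use $\hat e\equiv\alpha$.

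Theorem 5 gives exactness of $\hat C_N$ and validity of $\hat C_N^+$. Moreover, $\kappa\to0$ and $B/n\to0$.

**Upper bounds.** Let $V$ denote $V_1(U)$ or $V_\infty(U)$, as appropriate, and fix $\delta>0$.

Since $\dim U=K$, there is a bounded vector $w$ whose coordinates produce a basis of $U$ in (2). Taking $g^\circ$ to be the dual functions and rescaling both, we make $\mathbb E[w\,g^\circ(Z_0)^\top]$ invertible. The enumerated functions are dense in $L^1$ under every finite measure, among functions with the same range constraints. Invertibility is an open condition, so we may take $w$ and $g^\circ$ from the enumeration. Let $\sigma_*\in(0,1]$ be the smallest singular value of this matrix.

Choose a bounded rule $e^*$ that is feasible for $V$ and has $S(e^*)\le V+\delta$. Choose an enumerated $e^\circ$ within $\delta\alpha_0\sigma_*/K$ of $e^*$ in $L^1(\rho+\mathrm{Law}(Z_0))$, with $e^\circ\le1$ in the exact case. Then

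$$
S(e^\circ)\le V+2\delta,\qquad\big\|\mathbb E[w\,(e^\circ(Z_0)-\alpha)]\big\|\le\delta\alpha_0\sigma_*/K .
$$

This fixed triple belongs to $\mathcal D$ for all large $N$.

Consider the average over units of a fixed bounded function of a finite window. Given the process, its variance is $O(1/n)$, and its mean differs from the time average over $[N]$ by $O(1/h+h^2/N)$. By Birkhoff's ergodic theorem, it converges in probability to the stationary expectation.

For our triple, therefore, $\sigma\to\sigma_*$ in probability, and $r$ converges in probability to a limit at most $\delta\alpha_0\sigma_*/K$. Theorem 6 and the bound $|\hat C|\le1$ give

$$
\limsup_{N\to\infty}\mathbb E|\hat C|\le V+242\delta .
$$

Let $\delta\to0$. Together with the lower bounds, this proves (i) and (ii). ∎

### B.6 Proof of Proposition 8

On $\{1,2,3,4\}$, let $\rho$ be uniform on $\{3,4\}$. Put $\tau=\frac\alpha{16}\min\{1,1/(\sigma\sqrt n)\}$, and consider

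$$
P^{(1)}_\pm=\big(\tfrac12,\ 0,\ \tfrac14\pm\tau,\ \tfrac14\mp\tau\big),\qquad P^{(2)}_\pm=\big(0,\ \tfrac34,\ \tfrac18\mp\tau,\ \tfrac18\pm\tau\big).
$$

Points 1 and 2 make each pair jointly irreducible. Taking their indicators as $g^\circ$, and the indicators of the proxy values as $w$, gives population instrument strength of order $\sigma$.

Given the proxy, the two choices of sign change only the masses of points 3 and 4. These masses are at least $1/16$, and each changes by $4\sigma\tau$. The chi-square divergence, and hence the Kullback–Leibler divergence, is at most $512\sigma^2\tau^2$ per observation. By Pinsker's inequality, the two calibration laws are within $16\sigma\tau\sqrt n\le\alpha$ in total variation.

Under the sign $+$, exclude point 4 with probability $y^*=\alpha/(1/4-\tau)\in[4\alpha,1]$. Source 1 then has error exactly $\alpha$, and source 2 has error at most $\alpha$. Excluding point 2 with a suitable probability makes both errors equal to $\alpha$. Thus $V_1(U)\le1-y^*/2$, and the same holds under the sign $-$ by symmetry.

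Let a valid procedure exclude points 3 and 4 with overall probabilities $x_\pm$ and $y_\pm$. Its excess sizes satisfy

$$
E_\pm\ge\tfrac12(y^*-x_\pm-y_\pm).
$$

Validity for source 1 gives $(1/4+\tau)x_++(1/4-\tau)y_+\le\alpha$, and hence $E_+\ge4\tau x_+$. Symmetrically, $E_-\ge4\tau y_-$.

Suppose that both $E_+$ and $E_-$ were below $4\tau\alpha$. Then $x_+<\alpha$ and $y_-<\alpha$, and the total variation bound gives $x_-<2\alpha$. This implies $E_->\alpha/2>4\tau\alpha$, a contradiction. Hence $\max\{E_+,E_-\}\ge4\tau\alpha$. ∎

### B.7 Proofs of Theorem 9 and Remark 10

Put $t=A(\eta+s_n)$, where $A\ge1$ is a large constant fixed below. The constants $C$ in Steps 1 and 2 do not depend on $A$. Once $A$ is fixed, we assume that $t$ is small.

Define

$$
\chi(x)=\min\Big\{1,\Big(\frac12+\frac{1-x}{2t}\Big)_+\Big\},\qquad\Psi(\lambda)=\int\big(\chi(\lambda\cdot\hat q)-\alpha\big)\hat q\,d\rho,
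$$

$$
D_\lambda=\{|\lambda\cdot\hat q-1|\le t/2\},\qquad H_\lambda=\int_{D_\lambda}\hat q\hat q^\top d\rho .
$$

Let $\bar q=1+\sup\|q\|$, and let $\hat\lambda$ be a zero of $\Psi$. The pilot uses the given $w$ and

$$
e=\chi(\hat\lambda\cdot\hat q),\qquad s=\frac{ct}{64\bar q},\qquad g=s\,H_{\hat\lambda}^{-1}\hat q\,\mathbf 1_{D_{\hat\lambda}} .
$$

If these quantities are undefined, no pilot is supplied.

**Step 1: locating $\hat\lambda$.** Take $A\ge4(\|\lambda^*\|+t_0)$. For $\|\lambda-\lambda^*\|\le t_0$, we then have $|\lambda\cdot(\hat q-q)|\le t/4$. Hence

$$
\{|\lambda\cdot q-1|\le t/4\}\subseteq D_\lambda\subseteq\{|\lambda\cdot q-1|\le t\}.
$$

For a unit vector $a$, we have $(a\cdot\hat q)^2\ge(a\cdot q)^2/2-\eta^2$. Integrating over the smaller band and using (A2) gives, for small $\eta$,

$$
H_\lambda\succeq\Big(\frac{ct}8-\frac{\eta^2t}{4c}\Big)I\succeq\frac{ct}{16}I,\qquad\rho(D_\lambda)\le\frac tc. \tag{8}
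$$

The function $\chi$ is nonincreasing, with slope $-1/(2t)$ on $(1-t,1+t)$. Integrating along the segment from $\lambda^*$ to $\lambda$ and using (8), we obtain

$$
(\lambda-\lambda^*)\cdot\big(\Psi(\lambda)-\Psi(\lambda^*)\big)\le-\frac c{32}\|\lambda-\lambda^*\|^2 .
$$

Also, $\chi(\lambda^*\cdot\hat q)=e^*$ outside $\{|\lambda^*\cdot q-1|\le2t\}$. So (A2) and (A3) give $\|\Psi(\lambda^*)\|\le Ct$.

Now $\Psi$ is the gradient of a concave function. By the last two bounds, the radial derivative of that function is negative on a sphere of radius $C't$ about $\lambda^*$. Thus $\Psi$ has a zero, and every zero satisfies $\|\hat\lambda-\lambda^*\|\le C't$.

**Step 2: checking the pilot.** By (8), $\|g\|\le1/4$. The function $g$ vanishes outside $D_{\hat\lambda}$, and $1/4\le e\le3/4$ on that set. For large $A$ and small $t$, we also have $s_n\le s\le1$. So the pilot is admissible.

Since $\Psi(\hat\lambda)=0$,

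$$
\big\|\mathbb E[w(e-\alpha)]\big\|=\Big\|\int(e-\alpha)(q-\hat q)\,d\rho\Big\|\le\eta .
$$

By (8),

$$
\big\|\mathbb E[wg^\top]/s-I\big\|=\Big\|\int_{D_{\hat\lambda}}(q-\hat q)\hat q^\top d\rho\ H_{\hat\lambda}^{-1}\Big\|\le C\eta .
$$

The coordinates of $w_j\Phi$ are bounded by $2/s$. Apply (A1), and then Hoeffding's inequality for the random split. With probability at least $1-C/n$, the calibration-half average of each $w_j\Phi$ is within $C\sqrt{\log n/n}\,/s$ of its mean. Its distance from $u_j$ is then at most $C/A+C\eta$. We fix $A$ large enough that this is at most $\varepsilon/2$ for small $\eta$.

**Step 3: excess size.** Apply Theorem 5(iii) and the bound $\|\hat\lambda-\lambda^*\|\le C't$. With probability at least $1-C/n$, we have $|\hat e-e^*|\le2/n$ outside the band $\{|\lambda^*\cdot q-1|\le Ct\}$. By (A2), this band has measure $O(t)$.

Every $f:\mathcal Z\to[0,1]$ with $\int(f-\alpha)q\,d\rho=0$ satisfies

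$$
S(f)-S(e^*)=\int(f-e^*)(\lambda^*\cdot q-1)\,d\rho=\int|f-e^*|\,|\lambda^*\cdot q-1|\,d\rho. \tag{9}
$$

In particular, $S(e^*)=V_1(U)$. By exactness and the argument for Theorem 3(ii), the function $f=\mathbb E\,\hat e$ satisfies this constraint. Substituting it in (9) gives

$$
0\le\mathbb E|\hat C|-V_1(U)\le C(t^2+1/n),
$$

which proves Theorem 9. ∎

**Proof of Remark 10.** Let $p_k$ be the source densities and $\lambda_k\ge0$ the optimal multipliers, with $\lambda_1,\lambda_2>0$. Let $F_k$ be the distribution function of the score $\sum_j\lambda_jp_j$ under source $k$. Complementary slackness gives $F_1(1)=F_2(1)=\alpha$.

The max-p set keeps the points whose score is at least $\tau=\min_k\tau_k$. Here $\tau_k$ is the $\lfloor\alpha(n+1)\rfloor$-th smallest calibration score in source $k$, so $\mathbb EF_k(\tau_k)\le\alpha$. By Lagrangian duality,

$$
\mathbb E|\hat C|-V_{\rm lab}\ge\sum_k\lambda_k\big(\alpha-\mathbb EF_k(\tau)\big),
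$$

and every summand is nonnegative. Since $\tau_1$ and $\tau_2$ are independent,

$$
\alpha-\mathbb EF_1(\tau)\ge\mathbb E\big[F_1(\tau_1)-F_1(\tau)\big]\ge\mathbb P(\tau_2\le1)\ \mathbb E\big(F_1(\tau_1)-\alpha\big)_+ .
$$

Each $F_k(\tau_k)$ is a uniform order statistic, and $\sqrt n\,(F_k(\tau_k)-\alpha)$ converges in distribution to $N(0,\alpha(1-\alpha))$. The right side is therefore at least a positive constant times $n^{-1/2}$ for large $n$. ∎
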